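# The Level of the Bootstrap Test for Spherical Clusters: A Sharp Gaussian Separation Threshold and a Correction for Slowly Separating Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap of Maitra, Melnykov and Lahiri tests $K$ against $K^*>K$ clusters by attaching random directions to permuted residual lengths. Their consistency theorem concerns a single resampled error. This paper studies the level of the test itself, for homogeneous spherical clusters in fixed dimension $p\ge2$ fitted by globally optimal $k$-means. The $p$-value is asymptotically uniform if the errors have finite variance and the groups are well separated, with a tail measure of overlap that is $o(n^{-1/2})$. For two or more Gaussian groups with variance $\sigma^2$ and diverging minimum distance $\Delta$ between centers, there is a threshold at $2\sigma\sqrt{\log n}$. The asymptotic level is correct if $\Delta$ exceeds it by any fixed amount, and is one if $\Delta$ falls short by any fixed amount. A calibrated bootstrap is then proposed, which has the correct asymptotic level however slowly $\Delta$ diverges, for any unknown spherical density with an exponential moment. Both tests are consistent when the true number of groups lies in $(K,K^*]$ and $\Delta$ diverges.

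**Keywords:** bootstrap, $k$-means algorithm, minimum distance, overlap, randomization test, spherical symmetry

## 1. INTRODUCTION

A clustering algorithm fits a dataset more closely whenever it is allowed more groups, so one would like to know when the improvement exceeds what chance would produce. The usual measure of fit is the within-cluster sum of squares. Its limit theory under a fixed distribution was developed by Pollard (1981, 1982) and Bock (1985) when the optimal population centers are unique, and by Cárcamo et al. (2024) without uniqueness. To obtain a test from it, one needs a reference distribution.

Many reference distributions describe data with no groups or with one. Examples are those of the gap statistic (Tibshirani et al., 2001), the elbow statistic (Perez-Reche, 2026) and SigClust (Liu et al., 2008). Chakravarti et al. (2019) derived the null limit of the SigClust statistic for one Gaussian with a simple leading eigenvalue. They noted that the spherical case is harder, because the optimal split is not unique, and treated it in two dimensions. Other work allows several groups but has a different setting or aim. Vogt and Schmid (2017) let the dimension diverge, Chen and Witten (2023) compare the means of estimated clusters, and Teng et al. (2026) select the number of elliptical clusters by an information criterion.

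Maitra, Melnykov and Lahiri (2012), henceforth MML, gave a reference distribution for any number $K$ of groups with an unknown spherical density. Their main result, Theorem 5.2, assumes that the estimated centers are consistent and that a vanishing fraction of the observations is misassigned. It concludes that the law of one resampled error converges to the true error law, uniformly over convex sets. From there to the test statistic their argument is informal. The statistic depends on all $n$ errors, so a small distortion in each can exceed its standard deviation. We know of no later result that establishes the level of this test.

In this paper we carry the theorem from one error to the $p$-value, for homogeneous spherical clusters in fixed dimension and exact $k$-means solutions. Section 2 describes the procedure and introduces a calibrated version. Section 3 first gives a finite-sample form of the theorem of MML. It then shows that their test has the correct asymptotic level under a separation condition, and that for Gaussian groups it fails completely just below that condition. The calibrated test needs only an exponential moment and a separation that diverges at some rate. Section 4 discusses the limits of these results, and the proofs are in the appendices.

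## 2. METHODOLOGY

### 2.1 Background and Preliminaries

Fix $p\ge2$ and $1\le K<K^*$. Under the null hypothesis,

$$X_i=\mu_{z_i}+\epsilon_i\in\mathbb R^p,\qquad i=1,\dots,n. \tag{1}$$

The unknown labels $z_i\in\{1,\dots,K\}$ are nonrandom. Their proportions $\pi_k$ converge to $\pi_k^0>0$, and $\pi^0_{\min}=\min_k\pi_k^0$. The errors are independent, with a common density $g$ that is invariant under orthogonal transformations and does not depend on $n$. Thus $\epsilon_i$ is distributed as $\epsilon=RV$, where $V$ is uniform on the unit sphere and independent of $R=\|\epsilon\|$. Let $F$ be the distribution function of $R$, and $F_n$ the empirical distribution function of the lengths $R_i=\|\epsilon_i\|$.

For a list of centers $m=(m_1,\dots,m_K)$, put $\Delta(m)=\min_{j\ne k}\|m_j-m_k\|$. Write $\Delta=\Delta(\mu)$, with $\Delta=\infty$ if $K=1$. The centers may depend on $n$. For Gaussian errors and $K\ge2$ this is necessary if the misassigned fraction is to vanish.

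We write $|m-m'|=\max_k\|m_k-m_k'\|$, and similarly for vectors of proportions. The distance from $x$ to a finite set $\mathcal C$ is $d(x,\mathcal C)$. The empirical measure of the data is $P_n$, its expectation is $\bar P$, and $Qf=\int f\,dQ$. For a weight $w$ we set $\|H\|_w=\int_0^\infty w(t)|H(t)|\,dt$, and we let $w_0(t)=1+t$.

### 2.2 The Test Statistic

For a dataset $Y=(Y_1,\dots,Y_n)$, let

$$W_L(Y)=\min_{\mathcal C}\sum_{i=1}^n d^2(Y_i,\mathcal C),\qquad s(Y)=W_K(Y)-W_{K^*}(Y).$$

The minimum is over sets of at most $L$ points, which we call *codebooks*. Large values of $s(X)$ are evidence against (1).

### 2.3 Reference Distributions

A *design* $\theta=(m,\nu,r)$ consists of centers $m$, proportions $\nu$ with each $n\nu_k$ an integer, and lengths $r=(r_1,\dots,r_n)$ with empirical distribution function $F_r$. It generates the resample

$$Y_i(\theta)=m_{y_i}+r_{\ell_i}V_i,\qquad i=1,\dots,n.$$

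Here $y$ is any labeling with proportions $\nu$, $\ell$ is a uniform random permutation, and the $V_i$ are independent uniform directions. With $P_*$ denoting probability given the data, the $p$-value is

$$\mathsf p(\theta)=P_*\{s(Y(\theta))>s(X)\}.$$

We call a data-dependent design *valid* if $\mathsf p(\theta)$ converges in distribution to the uniform law on $(0,1)$ under (1). The number of exceedances in $M$ Monte Carlo replications is then asymptotically uniform on $\{0,\dots,M\}$.

#### 2.3.1 The plug-in bootstrap

Let $\hat\mu$ be an optimal codebook for $W_K(X)$. Let $\hat z_i$ index the point of $\hat\mu$ nearest to $X_i$, let $\hat\pi$ be the proportions of these labels, and let $\hat R_i=\|X_i-\hat\mu_{\hat z_i}\|$. The procedure in Section 2.3.1 of MML, whose scale estimate cancels, uses the design $\hat\theta=(\hat\mu,\hat\pi,\hat R)$. It imitates the oracle design $\theta_0=(\mu,\pi,\mathbf R)$, where $\mathbf R=(R_1,\dots,R_n)$.

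#### 2.3.2 A calibrated bootstrap

Hard assignment gives biased estimates when groups overlap (Bryant and Williamson, 1978). Here it shortens the residuals and evens out the group sizes. We therefore look for a design whose resamples, when measured from their nearest centers, match the data measured in the same way. The idea is that of indirect inference (Gouriéroux et al., 1993). Minimum distance fitting of symmetric location mixtures appears in Hunter et al. (2007).

Let $K\ge2$, and let $P_\theta$ be the expected empirical measure of $Y(\theta)$ given $\theta$. With $\chi(t)=\min\{1,(2-4t)_+\}$, define

$$\psi_k(x)=\chi\{\|x-m_k\|/\Delta(m)\},\qquad w_m(t)=(1+t)\exp\{t/\sqrt{\Delta(m)}\}.$$

For a signed measure $Q$ of total mass zero, put

$$D_1(Q)=\max_k|Q\psi_k|,\qquad D_2(Q)=\int_0^\infty w_m(t)\,|Q\{d(\cdot,m)\le t\}|\,dt,$$

$$D_3(Q)=\max_k\Big\|\int(x-m_k)\psi_k(x)\,Q(dx)\Big\|.$$

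These measure discrepancies in group sizes, residual lengths and group means. Let $D(\theta)=(D_1+D_2+D_3)(P_n-P_\theta)$ and $\zeta_n=1/\Delta(\hat\mu)+n^{-1/4}$. Consider the designs with distinct centers that satisfy

$$|m-\hat\mu|\le\zeta_n,\qquad |\nu-\hat\pi|\le\zeta_n,\qquad n^{-1}\sum_i(r_i-\hat R_i)^2\le1. \tag{2}$$

The *calibrated design* $\tilde\theta$ is any measurable choice among these that minimizes $D$ to within $1/n$. Its definition does not involve $g$. The test statistic and the resampling mechanism are unchanged.

## 3. CONSISTENCY RESULTS

### 3.1 On the inconsistency of the plug-in bootstrap

We begin with a quantitative form of Theorem 5.2 of MML.

**Proposition 3.1.** *Assume (1). Let $\hat\mu$ and $\hat z$ come from any clustering algorithm, let $\hat e$ be the fraction of indices with $\hat z_i\ne z_i$, and let $\delta=|\hat\mu-\mu|$. Then $\epsilon_1^*=\hat R_{\ell_1}V_1$ satisfies*

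$$\sup_{G\ \mathrm{convex}}|P_*(\epsilon_1^*\in G)-P(\epsilon\in G)|\le2\Big[\sup_t|F_n(t)-F(t)|+\hat e+\sup_t\{F(t+\delta)-F(t)\}\Big],$$

*where $G$ ranges over Borel sets.*

*Proof.* For each direction $v$, the set $\{r\ge0:rv\in G\}$ is an interval. Conditioning on the direction therefore bounds the left side by $2\sup_t|F_{\hat R}(t)-F(t)|$. Also $F_n(t-\delta)-\hat e\le F_{\hat R}(t)\le F_n(t+\delta)+\hat e$. ∎

The first term in brackets exceeds $x/\sqrt n$ with probability at most $2e^{-2x^2}$ (Massart, 1990), in every dimension. The other two vanish under the assumptions of MML. For $k$-means they vanish in probability whenever $ER^2<\infty$ and $\Delta\to\infty$, by Lemma A.1 below. Nevertheless the test can fail.

**Theorem 3.2.** *Assume (1) with $K\ge2$ and $\epsilon\sim N(0,\sigma^2I_p)$. Suppose that $\Delta\to\infty$ and that, for some $\eta>0$ and all large $n$,*

$$\Delta\le2\sigma\sqrt{\log n}-\eta.$$

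*Then $\mathsf p(\hat\theta)\to0$ in probability.*

*Proof.* See Appendix B.

Thus the true null hypothesis is rejected with probability tending to one, although the centers, the assignments and the resampled error law are all consistent. This happens for every arrangement of the centers and every $K^*>K$. Both distortions noted in Section 2.3.2 act to lower the resampled statistic, and together they outweigh its fluctuations.

### 3.2 Validity of the plug-in bootstrap for well-separated groups

**Theorem 3.3.** *Assume (1) and the following conditions:*

*(C.1) $ER^2<\infty$. Further, either $\Delta\to\infty$, or $R\le\rho$ almost surely and $\Delta\ge16\rho/\sqrt{\pi^0_{\min}}$ for a constant $\rho$.*

*(C.2) For some $\eta>0$, $\ \sqrt n\,E[R^2I(R>\Delta/2-\eta)]\to0$.*

*Then $\hat\theta$ is valid, and $\mathsf p(\hat\theta)-\mathsf p(\theta_0)\to0$ in probability.*

*Proof.* See Appendix C.

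For $K=1$ the conditions reduce to finite variance. The second option in (C.1) covers compact groups with fixed centers and implies (C.2). If $P(R>t)=O(t^{-a})$ with $a>2$, it suffices that $\Delta/n^{1/(2a-4)}\to\infty$.

For Gaussian errors, (C.2) holds if $\Delta\ge2\sigma\sqrt{\log n}+\eta$ for some $\eta>0$. Theorems 3.2 and 3.3 therefore locate the threshold to within any additive constant. It lies below the separation of about $\sigma\sqrt{8\log n}$ at which every observation is nearest to its own center, so validity does not require exact recovery of the groups.

No uniqueness of the population $K^*$-means solution is assumed, since rotating the points that split a spherical group leaves the fit within that group unchanged. Instead the proof compares the bootstrap with an exact randomization test (Lehmann and Romano, 2005, Chapter 15), as Toulis (2019) does for regression residuals.

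### 3.3 Validity of the calibrated bootstrap

**Theorem 3.4.** *Assume (1) with $K\ge2$, and the following condition:*

*(C.3) $Ee^{\kappa R}<\infty$ for some $\kappa>0$, and $\Delta\to\infty$.*

*Then $\tilde\theta$ is valid, and $\mathsf p(\tilde\theta)-\mathsf p(\theta_0)\to0$ in probability.*

*Proof.* See Appendix D.

Condition (C.3) imposes no relation between $\Delta$ and $n$, and no smoothness on $g$. The misassigned fraction may vanish arbitrarily slowly, and the whole regime of Theorem 3.2 is covered. The two theorems also give a comparison for fixed, overlapping groups.

**Corollary 3.5.** *Fix $K\ge2$, Gaussian errors, the sequence of group sizes, and $\alpha,\varepsilon\in(0,1)$. There is a $\Delta_0$ such that, for any centers not depending on $n$ with $\Delta\ge\Delta_0$,*

$$\liminf_nP\{\mathsf p(\hat\theta)\le\alpha\}\ge1-\varepsilon,\qquad\limsup_n|P\{\mathsf p(\tilde\theta)\le\alpha\}-\alpha|\le\varepsilon.$$

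*Proof.* Otherwise there are configurations with separations $\Delta_j\to\infty$, and increasing sample sizes $N_j$ with $2\sigma\sqrt{\log N_j}\ge\Delta_j+1$, at which one of the bounds is violated. Using the $j$th configuration for $N_j\le n<N_{j+1}$ contradicts Theorem 3.2 or Theorem 3.4. ∎

### 3.4 Behavior under the alternative

**Theorem 3.6.** *Suppose that (1) holds with $K_0$ groups, where $K<K_0\le K^*$, and that $ER^2<\infty$ and $\Delta\to\infty$. Then $\mathsf p(\hat\theta)\to0$ in probability. For $K\ge2$ the same is true of $\mathsf p(\tilde\theta)$.*

*Proof.* See Appendix E.

## 4. CONCLUSION

We have given conditions under which the bootstrap of MML yields a valid $p$-value, and found the separation at which it ceases to do so for Gaussian groups. Under an exponential moment, calibration replaces that requirement by divergence of the separation at any rate.

Several questions remain. For fixed overlapping groups, Corollary 3.5 gives an approximately correct level and not an exact one. Our results do not cover ellipsoidal groups, growing dimension or local optima of $k$-means. We have also not studied the computation of $\tilde\theta$ or its performance in finite samples.

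## APPENDIX A: PRELIMINARY RESULTS

Condition (C.1) is assumed throughout this appendix. The letters $c,C$ denote positive constants not depending on $n$, and "w.h.p." means with probability tending to one.

We use two standard bounds for the empirical process $\mathbb G_n$ of independent observations. They follow from symmetrization and chaining (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorems 2.6.7 and 2.14.1). Here $\|\Psi\|_2^2$ is the average second moment of $\Psi$.

**(M1)** For a VC-subgraph class of bounded index with envelope $\Psi$, $\ E\sup_f|\mathbb G_nf|\le C\|\Psi\|_2$.

**(M2)** Suppose $|f_t-f_{t'}|\le\operatorname{dist}(t,t')\Psi$ on a bounded metric space with polynomial covering numbers. Then $E\sup_{\operatorname{dist}(t,t')\le u}|\mathbb G_n(f_t-f_{t'})|\le C\sqrt u\,\|\Psi\|_2$.

We also use Nazarov's inequality (Chernozhukov et al., 2017, Theorem 1). If $Z_1,\dots,Z_J$ are jointly Gaussian with arbitrary means and variances at least $\sigma_0^2>0$, then $\max_jZ_j$ falls in any interval of length $u$ with probability at most $u(\sqrt{2\log J}+2)/\sigma_0$.

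Put $A=3(ER^2/\pi^0_{\min})^{1/2}$. Then $\Delta>4A$ for large $n$, and $\Delta/4-A\ge\rho$ in the bounded case of (C.1).

Let $Y_i=m_{y_i}+e_i$ have group proportions $\nu$, and let $\mathcal C$ be optimal for $W_L(Y)$ with $L\ge K$. We have $W_L(Y)\le\sum\|e_i\|^2$ and $d(m_{y_i},\mathcal C)\le d(Y_i,\mathcal C)+\|e_i\|$. Hence $n\nu_kd^2(m_k,\mathcal C)\le4\sum\|e_i\|^2$. If $\nu\to\pi^0$ and $n^{-1}\sum\|e_i\|^2\to ER^2$ in probability, it follows that w.h.p.

$$d(m_k,\mathcal C)\le A\ \text{ for all }k,\qquad d(Y_i,\mathcal C)\le A+\|e_i\|\ \text{ for all }i. \tag{A.1}$$

In particular, we may label the $k$-means centers so that $\delta=|\hat\mu-\mu|\le A$ w.h.p.

**Lemma A.1.** *If $\hat z_i\ne z_i$, then $R_i\ge\Delta/2-\delta$. Moreover, w.h.p.*

$$\delta\le O_p(n^{-1/2})+Cn^{-1}\sum_i(A+R_i)I(R_i\ge\Delta/2-\delta). \tag{A.2}$$

*Consequently $\delta$ and the misassigned fraction are $o_p(1)$.*

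*Proof.* Misassignment implies $\Delta-R_i-\delta\le R_i+\delta$. Optimality gives $\sum_{\hat z_i=k}(X_i-\hat\mu_k)=0$. This sum differs from $\sum_{z_i=k}\epsilon_i-n\pi_k(\hat\mu_k-\mu_k)$ only by terms from misassigned observations, each of norm at most $A+R_i$. This proves (A.2). The last statement follows on using $\delta\le A$ in the indicators. ∎

**Lemma A.2.** *Let $w$ be positive and nondecreasing with $Ew(R+1)<\infty$. Let $m$ be random with $u=|m-\mu|=o_p(1)$, and let $F_n^m$ be the empirical distribution function of the $\|X_i-m_{z_i}\|$. Then $\|F_n^m-F_n\|_w=o_p(n^{-1/2}+u)$.*

*Proof.* Let $h$ be 1-Lipschitz and $H(x)=h(\|x\|)$. Since $\nabla H$ is odd, $\int\nabla H\,g=0$. Hence

$$EH(\epsilon-y)-EH(\epsilon)=-\int_0^1\!\!\int\langle y,\nabla H(x)\rangle\{g(x+ay)-g(x)\}\,dx\,da.$$

Translation is continuous in $L^1$, so this is $o(\|y\|)$ as $y\to0$, uniformly in $h$. Equivalently, $\int|P(\|\epsilon-y\|\le t)-F(t)|\,dt=o(\|y\|)$.

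Balls form a Donsker class, and $\sup_tP(|R-t|\le a)\to0$ as $a\downarrow0$. By asymptotic equicontinuity within each group, the centered part of $F_n^m-F_n$ is therefore uniformly $o_p(n^{-1/2})$. This proves the claim for the integral over any fixed interval $[0,t_0]$.

When $u\le1$, the integral over $(t_0,\infty)$ is at most $u\,n^{-1}\sum w(R_i+1)I(R_i>t_0-1)$. The mean of the factor multiplying $u$ tends to zero as $t_0\to\infty$. ∎

We next describe the relevant codebooks. For $T>0$, let $\mathcal B_L$ consist of the tuples $B=(B_1,\dots,B_K)$ of nonempty subsets of $\{b:\|b\|\le T\}$ whose sizes sum to at most $L$. Under the largest of the $K$ Hausdorff distances, $\mathcal B_L$ is compact with polynomial covering numbers. Set $B^0=(\{0\},\dots,\{0\})$ and $\mathcal C_B=\bigcup_k(\mu_k+B_k)$. Define

$$f_B(x)=d^2(x,\mu)-d^2(x,\mathcal C_B),\qquad\phi_S(e)=\|e\|^2-d^2(e,S)=\max_{b\in S}\{2\langle b,e\rangle-\|b\|^2\}.$$

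Both $f_B(\mu_k+e)$ and $\phi_{B_k}(e)$ vanish at $B^0$ and are Lipschitz in $B$ with constant $2(\|e\|+T)$. Also,

$$f_B(\mu_k+e)=\phi_{B_k}(e)\quad\text{if }\|e\|\le\Delta/2-T. \tag{A.3}$$

Let $\Gamma(B)=\sum_k\pi_k^0E\phi_{B_k}(\epsilon)$, and let $\gamma_L$ be its supremum over $\mathcal B_L$ and all $T$. For a law with finite variance and infinite support, optimal quantizers of each size exist and their errors strictly decrease with the size (Graf and Luschgy, 2000, Section 4). Thus each $\gamma_L$ is attained, and $0=\gamma_K<\dots<\gamma_{K^*}=:\gamma$.

In the bounded case take $T=A+2\rho$, so that $\rho\le\Delta/2-T$. Otherwise take $T\ge A$ so large that $\gamma$ is attained in $\mathcal B_{K^*}$ and

$$E[(A+R)^2I(A+2R>T)]<\gamma-\gamma_{K^*-1}. \tag{A.4}$$

The next lemma adapts the compactness argument of Pollard (1981).

**Lemma A.3.** *W.h.p.,*

$$n^{-1}s(X)=\max_{\mathcal B_{K^*}}P_nf_B-\max_{\mathcal B_K}P_nf_B.$$

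*When $\Delta\to\infty$, this remains true if the errors are distributed as $\check RV$, where $\check R\le R$ may depend on $n$, is independent of $V$, and satisfies $P(\check R=R)\to1$.*

*Proof.* By (A.3) and (M2), $P_nf_B\to\Gamma(B)$ uniformly in probability. By (A.1), an optimal $K$-point codebook is w.h.p. of the form $\mathcal C_B$ with $B\in\mathcal B_K$.

From an optimal $K^*$-point codebook, delete the points farther than $T$ from every $\mu_k$. By (A.1), this raises the sum of squares by at most $\sum(A+R_i)^2I(A+2R_i>T)$. In the bounded case this is zero. In the other case, if a point was deleted, what remains is $\mathcal C_B$ with $B\in\mathcal B_{K^*-1}$. Then

$$\gamma\le\gamma_{K^*-1}+E[(A+R)^2I(A+2R>T)]+o_p(1),$$

an event whose probability tends to zero by (A.4). Each step also holds for $\check RV$, by domination. ∎

**Lemma A.4.** *Let $\theta=(m,\nu,r)$ and $\theta'=(\mu,\nu',r')$ be random designs. Suppose that, in probability, $|m-\mu|\to0$, both vectors of proportions tend to $\pi^0$, and both mean squared lengths tend to $ER^2$. Then the resamples can be coupled so that*

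$$n^{-1}|s(Y(\theta))-s(Y(\theta'))|=O_p\big(|m-\mu|\,\tau(r')+|\nu-\nu'|+\|F_r-F_{r'}\|_{w_0}\big),$$

*where $\tau(r')=n^{-1}\sum(1+r_i')I(r_i'>\Delta/4-A)$.*

*Proof.* Sort both lists of lengths, and use the same permutation and directions. We pass from $\theta'$ to $(m,\nu',r')$, then to $(m,\nu,r')$, then to $\theta$. At each step we bound the increase of $W_L$, in either direction, by adapting an optimal codebook for one dataset to the other. The bounds (A.1) apply to all four datasets.

When the centers change, move each code point along with its nearest center. An observation with error length $r_i'\le\Delta/4-A$ uses a code point within $A+2r_i'\le\Delta/2-A$ of its own center. Once $|m-\mu|<A$, that code point moves with the observation. For any other observation the cost rises by at most $C|m-\mu|(1+r_i')$.

When the proportions change, at most $Kn|\nu-\nu'|$ labels change, and these can be chosen independently of $\ell$. Each costs at most $(A+r'_{\ell_i})^2$, whose conditional mean is $O_p(1)$.

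When the lengths change, the cost rises by at most $\sum|r_i-r_i'|(2A+r_i+r_i')$. Because the lists are sorted, this is at most $Cn\|F_r-F_{r'}\|_{w_0}$. ∎

**Lemma A.5.** *Suppose that a data-dependent design $\theta=(m,\nu,r)$ satisfies*

$$|m-\mu|=O_p(n^{-1/2}),\qquad|\nu-\pi|+\|F_r-F_n\|_{w_0}=o_p(n^{-1/2}). \tag{A.5}$$

*Then $\theta$ is valid and $\mathsf p(\theta)-\mathsf p(\theta_0)\to0$ in probability.*

*Proof.* Let $X^\circ=Y(\theta_0)$, generated with the labels $z$. Given $F_n$, the data $X$ and any number of oracle resamples are independent and identically distributed. We first show that

$$\lim_{u\downarrow0}\limsup_nP\{|s(X^\circ)-s(X)|\le u\sqrt n\}=0. \tag{A.6}$$

Let $Z(B)=n^{-1/2}\sum_i\{\phi_{B_{z_i}}(\epsilon_i)-E\phi_{B_{z_i}}(\epsilon)\}$. By (A.3) and (M2), $\sqrt n(P_n-\bar P)f_B=Z(B)+o_p(1)$ uniformly in $B$.

On $\mathcal B_K$, where $B_k=\{b_k\}$, we have $\Gamma(B)=-\sum\pi_k^0\|b_k\|^2$. So the maximizers of both $P_nf_B$ and $\bar Pf_B$ tend to $B^0$, where $Z$ vanishes. By (M2), $\sqrt n\max_{\mathcal B_K}P_nf_B$ is a nonrandom sequence plus $o_p(1)$.

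The maximum over $\mathcal B_{K^*}$ is w.h.p. attained in the compact set $\mathcal S=\{\Gamma\ge\gamma/2\}$. Partition $\mathcal S$ into $J\le Cu^{-C}$ pieces of diameter at most $u^4$, with representatives $B^1,\dots,B^J$. By Lemma A.3, (M2) and Markov's inequality, there are nonrandom $a_{nj}$ with

$$\limsup_nP\Big\{\big|n^{-1/2}s(X)-\max_j\{a_{nj}+Z(B^j)\}\big|>2u\Big\}\le Cu.$$

The same holds for $X^\circ$ and its process $Z^\circ$.

Condition on $X$ and $\ell$. The vector $(Z^\circ(B^j))_{j\le J}$, less its conditional mean, is a sum of independent terms bounded by $C(1+\max_iR_i)/\sqrt n=o_p(1)$. Its conditional covariance converges in probability to a constant matrix, with diagonal entries $\sigma^2(B^j)$, where

$$\sigma^2(B)=\sum_k\pi_k^0\,E\operatorname{Var}\{\phi_{B_k}(RV)\mid R\}.$$

Suppose that $\sigma^2(B)=0$. Then for each $k$ and $F$-almost every $r$, the function $v\mapsto\phi_{B_k}(rv)$ is constant on the sphere. Some $b\in B_k$ attains the defining maximum on a set of directions of positive measure, and $\langle b,v\rangle$ is constant there. Since $p\ge2$, this forces $b=0$, so the constant is zero and $\Gamma(B)=0$. The continuous function $\sigma^2$ is thus bounded away from zero on $\mathcal S$.

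By the Lindeberg and Pólya theorems, the conditional distribution function of the centered vector converges uniformly, in probability, to a Gaussian one. Since $s(X)$ is fixed by the conditioning, Nazarov's inequality bounds the limit superior in (A.6) by $Cu\{1+\sqrt{\log(1/u)}\}$. This proves (A.6).

Now $E\,\mathsf p(\theta_0)^M$ is the probability that $M$ oracle resamples all have a larger statistic than $X$. By exchangeability and (A.6) it tends to $1/(M+1)$, so $\theta_0$ is valid.

Finally, $\tau(\mathbf R)=o_p(1)$, so Lemma A.4 and (A.5) give $s(Y(\theta))-s(X^\circ)=o_p(\sqrt n)$. For every $u>0$,

$$E|\mathsf p(\theta)-\mathsf p(\theta_0)|\le P\{|s(Y(\theta))-s(X^\circ)|>u\sqrt n\}+P\{|s(X^\circ)-s(X)|\le u\sqrt n\}.$$

Letting $n\to\infty$ and then $u\downarrow0$ completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 3.2

By scaling, take $\sigma=1$. Let $\bar\Phi$ be the standard normal upper tail and $\omega=\bar\Phi(\Delta/2)\asymp\Delta^{-1}e^{-\Delta^2/8}$. For fixed $a>0$, $b$ and $j\ge0$,

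$$E[(1+R)^jI(R>a\Delta/2-b)]=\omega^{a^2+o(1)}. \tag{A.7}$$

Call a term *negligible* if it is $o_p(\omega/\Delta)$. Every fixed power $\omega^{1+c}$ is negligible. So is $n^{-1/2}$, because $n^{-1/2}\le e^{-(\Delta+\eta)^2/8}$.

**Step 1: the plug-in design.** Draw $x=\mu_z+\epsilon$ from $\bar P$, and let $\check R=d(x,\mu)$ have distribution function $\check F$. Then $\check R\le R$, with equality if $R\le\Delta/2$. Let $\check\pi_k$ be the probability that $\mu_k$ is the center nearest to $x$. We claim that

$$|\hat\pi-\check\pi|+\|F_{\hat R}-\check F\|_{w_0}\ \text{ is negligible.} \tag{A.8}$$

By (A.2) and (A.7), $\delta=O_p(\omega^{0.9})$. By (M1),

$$E\sup_{|m-\mu|\le1}|(P_n-\bar P)\{d(\cdot,m)>t\}|\le Cn^{-1/2}P(R>t-1)^{1/2},$$

which is integrable against $w_0$. The empirical masses of the Voronoi cells are likewise uniformly within $O_p(n^{-1/2})$ of their $\bar P$-masses. It remains to bound the effect under $\bar P$ of moving $\mu$ to $m$, where $|m-\mu|=\delta\le1$.

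For the lengths, take $h$ with $h(0)=0$ and $|h'|\le w_0$. The function $y\mapsto Eh(\|\epsilon-y\|)$ is even, with second derivatives bounded on the unit ball uniformly in $h$. The difference $h(d(\mu_k+e,m))-h(\|\mu_k+e-m_k\|)$ vanishes for $\|e\|\le\Delta/2-1$ and is $C(1+\|e\|)$-Lipschitz in $m$. Hence $\bar Ph(d(\cdot,m))$ changes by $O(\delta^2+\delta\omega^{0.9})$, uniformly in $h$.

For the proportions, a point $\mu_k+e$ can change cells only if $\|e\|\ge\Delta/2-1$. If also $\|e\|\le\Delta$, it must lie within $3\delta$ of a hyperplane bisecting two centers. The normal density at such $e$ is at most $Ce^{-(\Delta/2-1)^2/4}e^{-\|e\|^2/4}$. So the cell masses change by $O(\delta\omega^{0.4}+\omega^2)$. This proves (A.8).

**Step 2: reduction to a deterministic inequality.** Let $\check P$ be the mixture, with weights $\check\pi_k$, of the laws of $\mu_k+\check RV$. Here and below $V$ is a fresh uniform direction, independent of $(R,\check R)$.

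Take $\theta'=(\mu,\nu',r')$, where $|\nu'-\check\pi|\le1/n$ and $r'$ is an independent sample from $\check F$. Then $\|F_{r'}-\check F\|_{w_0}=O_p(n^{-1/2})$ and $\tau(r')=O_p(\omega^{0.2})$. Apply Lemma A.4 with (A.8), and then Lemma A.3 and (M2) to $Y(\theta')$. Since $f_{B^0}=0$, we obtain

$$n^{-1}s(Y(\hat\theta))\le\max_{\mathcal B_{K^*}}\check Pf_B+o_p(\omega/\Delta).$$

Both $n^{-1}W_K(X)=n^{-1}\sum\hat R_i^2$ and $P_nd^2(\cdot,\mu)$ differ negligibly from $E\check R^2$, the first by (A.8). Hence

$$n^{-1}s(X)\ge\max_{\mathcal B_{K^*}}\bar Pf_B-o_p(\omega/\Delta).$$

It therefore suffices to show that every subsequence has a further subsequence along which, for some $c>0$,

$$\max_{\mathcal B_{K^*}}\bar Pf_B-\max_{\mathcal B_{K^*}}\check Pf_B\ge c\,\omega/\Delta. \tag{A.9}$$

Write $\lambda_k=E\phi_{B_k}(\epsilon)$. By (A.3) and (A.7), uniformly in $B$,

$$\check Pf_B=\sum_k\pi_k\lambda_k+O(\omega^{0.9}). \tag{A.10}$$

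We also have the exact decomposition

$$\check Pf_B=\sum_k\check\pi_kE\phi_{B_k}(\check RV)+\Omega(B)-\Omega(B^0), \tag{A.11}$$

where $\Omega(B)=\sum_k\check\pi_kE[d^2(\check RV,B_k)-d^2(\mu_k+\check RV,\mathcal C_B)]$. This is the gain from using the code points of other groups. Its integrand is nonnegative, and $\Omega$ is Lipschitz with constant $O(\omega^{0.9})$.

Take a maximizer of $\check Pf_B$. If some $B_k=\{b\}$ is a singleton, comparison with $\{0\}$ in (A.10) gives $\|b\|^2=O(\omega^{0.9})$. Replace every singleton by $\{0\}$. By (A.11), the resulting tuple is optimal to within $O(\omega^{1.3})$. From now on $B$ denotes this tuple, so that $\Gamma(B)\to\gamma$.

Put $h_k(r)=Ef_B(\mu_k+rV)$ and $h=\sum_k\check\pi_kh_k$. Then

$$\bar Pf_B-\check Pf_B=\sum_k(\pi_k-\check\pi_k)Eh_k(R)+E\{h(R)-h(\check R)\}. \tag{A.12}$$

**Step 3: the effect of the group sizes.** A ball containing three centers has radius at least $\Delta/\sqrt3$. Let $d_{jk}=\|\mu_j-\mu_k\|$. By (A.7), an observation from group $k$ lies in the cell of $\mu_j$, $j\ne k$, with probability $\bar\Phi(d_{jk}/2)+O(\omega^{1.3})$. Also $Eh_k(R)=\lambda_k+O(\omega^{0.9})$. The first sum in (A.12) therefore equals

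$$\sum_{j<k}\bar\Phi(d_{jk}/2)(\pi_j-\pi_k)(\lambda_j-\lambda_k)+O(\omega^{1.3}).$$

Interchanging $B_j$ and $B_k$ in (A.10) and using near-optimality gives $(\pi_j-\pi_k)(\lambda_j-\lambda_k)\ge-C\omega^{0.9}$. Thus the first sum is at least $-C\omega^{1.3}$.

**Step 4: the effect of the lengths.** Let $r_\pm=\Delta/2\pm(2p+4)(\log\Delta)/\Delta$. Since $|h(r)|\le C(1+r)$, the event $R>r_+$ contributes $O(\Delta^{p-1}e^{-r_+^2/2})=O(\omega/\Delta^2)$ to the last term of (A.12). If $\check R<R\le r_+$, then $\check R\ge\Delta-R\ge r_-$.

Take a pair with $d_{jk}=\Delta$. Consider the event that $z=k$, that the component of $\epsilon$ toward $\mu_j$ lies in $[\Delta/2+1/\Delta,\Delta/2+2/\Delta]$, and that the orthogonal component has norm at most one. Its probability is at least $c\omega$. On it, $R\le r_+$ and $R^2-\check R^2\ge2$, so $R-\check R\ge1/\Delta$. Consequently (A.9) follows once we show that

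$$h'\ge c\quad\text{almost everywhere on }[r_-,r_+]. \tag{A.13}$$

For a unit vector $v$, write $f_B(\mu_k+rv)=\alpha_k(r,v)-\beta_k(r,v)$, where

$$\alpha_k(r,v)=\phi_{\mathcal C_B-\mu_k}(rv),\qquad\beta_k(r,v)=\phi_{\mathcal C_{B^0}-\mu_k}(rv).$$

Let $S_k(v)=\max_{b\in B_k}\langle b,v\rangle$. The function $\alpha_k$ is convex in $r$ and nonpositive at zero, so

$$\partial_r\alpha_k\ge\alpha_k/r\ge2S_k(v)-T^2/r.$$

Since $\lambda_k\le2ER\cdot ES_k(V)$, we have on $[r_-,r_+]$

$$E\,\partial_r\alpha_k(r,V)\ge\lambda_k/ER-o(1). \tag{A.14}$$

On the same interval, with $V^{(1)}$ the first coordinate of $V$,

$$0\le E\,\partial_r\beta_k(r,V)\le\sum_{j\ne k}2d_{jk}P\{V^{(1)}>d_{jk}/(2r)\}\le C\Delta\Big(\frac{\log\Delta}{\Delta^2}\Big)^{(p-1)/2}. \tag{A.15}$$

If $p\ge3$, the right side tends to zero. As $\sum\check\pi_k\lambda_k\to\gamma>0$, this proves (A.13).

**Step 5: the case $p=2$.** Now (A.15) gives only $O(\sqrt{\log\Delta})$. Call a pair *close* if $d_{jk}\le2r_+$. Pass to a subsequence along which $B$ converges, and the close pairs and the sizes of the $B_k$ do not vary. Throughout, $r\in[r_-,r_+]$.

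*(a) Every group in a close pair has $B_k=\{0\}$.* If $k$ is in no close pair, then $\beta_k=0$, and (A.14) bounds $h_k'$.

Let $k$ be in a close pair. Where $\mu_k+rv$ is interior to the cell of $\mu_k$, we have $\partial_r\beta_k=0$ and $\partial_r\alpha_k\ge\alpha_k/r\ge0$. Where it is interior to the cell of another center $\mu_j$, the pair $\{j,k\}$ is close, so $B_j=\{0\}$. Every third center is then at distance at least $\Delta/\sqrt3>r_++T$, so $f_B$ vanishes near that point. Hence $h_k'\ge0=\lambda_k$. Summing over $k$ gives $h'\ge\gamma/ER-o(1)$.

*(b) In some close pair $\{j,k\}$, the set $B_j$ has at least two points.* The limit of $B$ attains $\gamma>\gamma_{K^*-1}$, so no points merge in the limit. A finite set other than $\{0\}$ has a nonconstant support function on the circle. Let $\xi$ be the unit vector from $\mu_k$ to $\mu_j$. For some fixed $\eta_0>0$ and all large $n$, we can thus rotate $B_j$ to get a tuple $\tilde B$ whose support functions satisfy $|\tilde S_j(-\xi)-\tilde S_k(\xi)|\ge12\eta_0$. Interchanging the names $j,k$ if needed, assume that the difference is positive.

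For $x=(\mu_j+\mu_k)/2+y$ with $y$ bounded,

$$d(x,\mu_k+\tilde B_k)-d(x,\mu_j+\tilde B_j)=2\langle\xi,y\rangle+\tilde S_j(-\xi)-\tilde S_k(\xi)+o(1).$$

This exceeds $\eta_0$ when $\|y+4\eta_0\xi\|\le\eta_0$, and those points $x$ lie within $\Delta/2-2\eta_0$ of $\mu_k$. On the disc of radius $\Delta/2$, the law of $\check RV$ is bounded below by the normal law. Hence $\Omega(\tilde B)\ge c\exp\{-(\Delta/2-2\eta_0)^2/2\}$. Rotation leaves the first sum in (A.11) unchanged, so $\Omega(B)\ge\Omega(\tilde B)-O(\omega^{1.3})$.

Errors longer than $\Delta/2-\eta_0$ contribute at most $C\Delta^2\exp\{-(\Delta/2-\eta_0)^2/2\}$ to $\Omega(B)$, which is of smaller order. So there are a group $l$, a unit vector $v_0$ and $r_0\le\Delta/2-\eta_0$ such that the code point $\mu_l+a$ nearest to $\mu_l+r_0v_0$ belongs to another group. Put

$$\Lambda(e)=2\langle a,e\rangle-\|a\|^2-\phi_{B_l}(e).$$

Then $\Lambda(r_0v_0)\ge0$ and $\Delta-T\le\|a\|\le2r_0+T$. It follows that $\langle a,v_0\rangle\ge\|a\|-C$, so $v_0$ is within $C\Delta^{-1/2}$ of $a/\|a\|$. Since $\phi_{B_l}$ is $2T$-Lipschitz,

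$$\Lambda(rv_0)\ge2(r-r_0)(\langle a,v_0\rangle-T)\ge\eta_0\Delta.$$

For unit vectors $v$ with $\|v-v_0\|\le\Delta^{-3/4}$, we have $|\langle a,v-v_0\rangle|\le C\Delta^{-1/4}$. Therefore $\Lambda(rv)\ge\eta_0\Delta-C\Delta^{3/4}>0$.

On this arc, the code point $\mu_l+a_v$ nearest to $\mu_l+rv$ belongs to another group, so $\partial_r\alpha_l=(\alpha_l+\|a_v\|^2)/r\ge\Delta$. For all groups and directions, $\partial_r\alpha_k\ge-C$. With (A.15), this gives $h'\ge c\Delta^{1/4}-C\sqrt{\log\Delta}$. Thus (A.13) holds in this case too. ∎

## APPENDIX C: PROOF OF THEOREM 3.3

We verify (A.5). We may take $\eta\le A$ in (C.2), which then gives

$$U_n:=n^{-1}\sum_i(1+R_i)^2I(R_i>\Delta/2-\eta)=o_p(n^{-1/2}).$$

By Lemma A.1, $\delta<\eta$ w.h.p. Then (A.2) gives $\delta=O_p(n^{-1/2})$, and every misassigned observation has $R_i>\Delta/2-\eta$. Hence

$$|\hat\pi-\pi|+\|F_{\hat R}-F_n^{\hat\mu}\|_{w_0}\le CU_n.$$

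Lemma A.2 gives $\|F_n^{\hat\mu}-F_n\|_{w_0}=o_p(n^{-1/2})$. The theorem follows from Lemma A.5. ∎

## APPENDIX D: PROOF OF THEOREM 3.4

Let $\bar X$ be the list of sample means of the true groups, and let $\bar\theta=(\bar X,\pi,\mathbf R)$. By Lemma A.1 and (C.3), $\delta=O_p(n^{-1/2}+e^{-c\Delta})$, the misassigned fraction is $O_p(e^{-c\Delta})$, and $n^{-1}\sum(R_i-\hat R_i)^2=o_p(1)$. So $\bar\theta$ satisfies (2) w.h.p.

Let $\theta=(m,\nu,r)$ be any data-dependent design satisfying (2) w.h.p. Then $u=|m-\mu|=o_p(1)$ and $\nu\to\pi^0$ in probability. Also $w_m(t)\le\bar w(t):=Ce^{\kappa t/4}$ w.h.p. Write $P_n-P_\theta=Q_1-Q_2-Q_3$, where

$$Q_1=P_n-P_{(m,\pi,\mathbf R)},\qquad Q_2=P_{(m,\nu,\mathbf R)}-P_{(m,\pi,\mathbf R)},\qquad Q_3=P_\theta-P_{(m,\nu,\mathbf R)}.$$

The discrepancies $D_1,D_2,D_3$ are suprema over three types of test function $\psi$:

1. $\psi_j(x)$;
2. $h(d(x,m))$, with $h(0)=0$ and $|h'|\le w_m$;
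3. $(x-m_j)\psi_j(x)$.

For each group $k$, write $\psi(m_k+e)=\psi^{(k)}(e)+\varrho_k(e)$, where $\psi^{(k)}(e)$ is $I(j=k)$, $h(\|e\|)$ or $eI(j=k)$, respectively. The remainder $\varrho_k$ vanishes for $\|e\|\le\Delta(m)/4$. Its size and its local Lipschitz constant in $e$ are at most $C\bar w(\|e\|)$.

**Step 1: the measure $Q_1$.** The remainders contribute

$$n^{-1}\sum_i\varrho_{z_i}(X_i-m_{z_i})-\sum_k\pi_k\,n^{-1}\sum_iE_V\varrho_k(R_iV)$$

to $Q_1\psi$. Replacing $X_i-m_{z_i}$ by $\epsilon_i$ changes this by at most $Cu\,n^{-1}\sum\bar w(R_i+1)I(R_i>\Delta/5)=o_p(u)$. After that replacement, the two terms have the same expectation for each fixed $m$ and $\psi$.

We show that each term is within $o_p(n^{-1/2})$ of its expectation, uniformly over $|m-\mu|\le1$ and $|h'|\le\bar w$. Since $E_V\varrho_k(R_iV)=E\{\varrho_k(\epsilon_i)\mid R_i\}$, Jensen's inequality reduces this to showing $E\sup|\mathbb G_n\varrho_k|\to0$.

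For types 1 and 3, the size of $\varrho_k(e)$ and its Lipschitz constant in $m$ are at most $C(1+\|e\|)I(\|e\|>\Delta/5)$. So (M2) and a variance bound at $m=\mu$ apply. For type 2,

$$\varrho_k(e)=-\int_0^\infty h'(t)\,I\{d(m_k+e,m)\le t<\|e\|\}\,dt.$$

For each $t$, these sets form a VC class of bounded index inside $\{\|e\|>\max(t,\Delta/5)\}$. By (M1),

$$E\sup|\mathbb G_n\varrho_k|\le C\int_0^\infty\bar w(t)\,P\{R>\max(t,\Delta/5)\}^{1/2}\,dt\to0.$$

The leading terms $\psi^{(k)}$ contribute $0$, $\int h\,d(F_n^m-F_n)$ and $\pi_j(\bar X_j-m_j)$, respectively. With Lemma A.2 we conclude that

$$D_1(Q_1)+D_2(Q_1)=o_p(n^{-1/2}+u),\qquad D_3(Q_1)=\max_j\pi_j\|\bar X_j-m_j\|+o_p(n^{-1/2}+u). \tag{A.16}$$

For $\theta=\bar\theta$ we have $Q_2=Q_3=0$ and $u=O_p(n^{-1/2})$. Hence $D(\bar\theta)=o_p(n^{-1/2})$, and therefore

$$D(\tilde\theta)=o_p(n^{-1/2}). \tag{A.17}$$

**Step 2: the measures $Q_2$ and $Q_3$.** Put $a=|\nu-\pi|$ and $b=\|F_r-F_n\|_{w_m}$. The same decomposition of the test functions gives

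$$D_1(Q_2)=a\{1+o_p(1)\},\qquad D_2(Q_2)+D_3(Q_2)=O_p(a). \tag{A.18}$$

The functions of types 1 and 3 have Lipschitz constants at most $4/\Delta(m)$ and $3$, so

$$D_1(Q_3)\le4b/\Delta(m),\qquad D_3(Q_3)\le3b. \tag{A.19}$$

The key bound says that measuring from the nearest center cannot hide a change in the lengths:

$$D_2(Q_3)\ge\{\min_k\nu_k-C\Delta(m)^{-1/4}\}\,b. \tag{A.20}$$

To prove it, take $h'=w_m\operatorname{sign}(F_n-F_r)$. Let $d_k(t)=d(m_k+tV,m)$, which is 1-Lipschitz in $t$ and at most $t$. Let $H(t)=\sum_k\nu_kE_Vh(d_k(t))$. Then

$$Q_3h(d(\cdot,m))=\int_0^\infty H'(t)\{F_n(t)-F_r(t)\}\,dt.$$

Almost everywhere on $\{t:d_k(t)=t\}$, the derivative of $h(d_k(t))$ is $h'(t)$. Elsewhere it is at most $w_m(d_k(t))$ in absolute value. With $\beta=\Delta(m)^{-1/2}$, Fubini's theorem gives, for almost every $t$,

$$\Big|H'(t)-h'(t)\sum_k\nu_kP_V\{d_k(t)=t\}\Big|\le w_m(t)\max_kE_V\big[e^{-\beta\{t-d_k(t)\}}I\{d_k(t)<t\}\big]. \tag{A.21}$$

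For any direction $V$, an index $k$ maximizing $\langle m_k,V\rangle$ has $d_k(t)=t$ for all $t$. So the sum on the left of (A.21) is at least $\min_k\nu_k$.

Suppose next that $0<t-d_k(t)\le x$, with $m_j$ the nearest center. Write $m_j-m_k=q\xi$ with $\|\xi\|=1$ and $q\ge\Delta(m)$. Then $0<2tq\langle V,\xi\rangle-q^2\le2tx$, which confines $\langle V,\xi\rangle$ to an interval of length at most $x/\Delta(m)$. For $p\ge2$, the density of $\langle V,\xi\rangle$ at $y$ is at most $C(1-y^2)^{-1/2}$. Summing over $j$ gives

$$P_V\{0<t-d_k(t)\le x\}\le C\sqrt{x/\Delta(m)}.$$

The expectation in (A.21) is thus at most $C\int_0^\infty\beta e^{-\beta x}\sqrt{x/\Delta(m)}\,dx\le C\Delta(m)^{-1/4}$. This proves (A.20).

**Step 3: conclusion.** Take $\theta=\tilde\theta$ and set $N=a+b+|m-\bar X|+n^{-1/2}$, so that $u=O_p(N)$. We use (A.16)–(A.20) with the triangle inequality for each discrepancy in turn. The bounds for $D_1$ give $a=o_p(N)$. Those for $D_2$ then give $b=o_p(N)$, and those for $D_3$ give $|m-\bar X|=o_p(N)$.

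Hence $N=n^{-1/2}\{1+o_p(1)\}$, and all three quantities are $o_p(n^{-1/2})$. Since $w_m\ge w_0$, condition (A.5) holds, and Lemma A.5 completes the proof. ∎

## APPENDIX E: PROOF OF THEOREM 3.6

Let $\theta=(m,\nu,r)$ be either design and $Y=Y(\theta)$. In both cases $\sum(r_i-\hat R_i)^2\le n$. Put $a=\max_{k\le K_0}d(\mu_k,\hat\mu)$. Two true centers share a nearest point of $\hat\mu$, so $a\ge\Delta/2\to\infty$. Since $W_K(X)=\sum\hat R_i^2=O_p(na^2)$,

$$W_K(Y)\le\sum_ir_i^2\le W_K(X)+O_p(na).$$

In the group attaining $a$ we have $\hat R_i\ge a-R_i$. So w.h.p. at least $n\pi^0_{\min}/2$ of the $r_i$ exceed $a/2$.

Given $X$ and $\ell$, the corresponding resampled points are independent and uniform on spheres of radius at least $a/2$. For a small constant $\eta>0$, each falls in any given union of $K^*$ balls of radius $\eta a$ with probability at most $1/4$. Such unions form a VC class. By (M1), w.h.p. every codebook of $K^*$ points leaves half of these observations at distance at least $\eta a$. Thus $W_{K^*}(Y)\ge cna^2$, and w.h.p.

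$$s(Y)\le W_K(X)-cna^2+O_p(na).$$

On the other hand, $K^*\ge K_0$ gives $s(X)\ge W_K(X)-\sum R_i^2=W_K(X)-O_p(n)$. Therefore $E\,\mathsf p(\theta)=P\{s(Y)>s(X)\}\to0$. ∎

## References

Bock, H. H. (1985), "On some significance tests in cluster analysis," *Journal of Classification*, 2, 77–108.

Bryant, P. and Williamson, J. A. (1978), "Asymptotic behaviour of classification maximum likelihood estimates," *Biometrika*, 65, 273–281.

Cárcamo, J., Cuevas, A. and Rodríguez, L. A. (2024), "On uniqueness of the set of k-means," preprint.

Chakravarti, P., Balakrishnan, S. and Wasserman, L. (2019), "Gaussian mixture clustering using relative tests of fit," arXiv:1910.02566.

Chen, Y. T. and Witten, D. M. (2023), "Selective inference for k-means clustering," *Journal of Machine Learning Research*, 24.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017), "Detailed proof of Nazarov's inequality," arXiv:1711.10696.

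Gouriéroux, C., Monfort, A. and Renault, E. (1993), "Indirect inference," *Journal of Applied Econometrics*, 8, S85–S118.

Graf, S. and Luschgy, H. (2000), *Foundations of Quantization for Probability Distributions*, Berlin: Springer.

Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007), "Inference for mixtures of symmetric distributions," *Annals of Statistics*, 35, 224–251.

Lehmann, E. L. and Romano, J. P. (2005), *Testing Statistical Hypotheses*, New York: Springer, 3rd ed.

Liu, Y., Hayes, D. N., Nobel, A. and Marron, J. S. (2008), "Statistical significance of clustering for high-dimension, low-sample size data," *Journal of the American Statistical Association*, 103, 1281–1293.

Maitra, R., Melnykov, V. and Lahiri, S. N. (2012), "Bootstrapping for significance of compact clusters in multidimensional datasets," *Journal of the American Statistical Association*, 107, 378–392.

Massart, P. (1990), "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 18, 1269–1283.

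Perez-Reche, F. J. (2026), "The elbow statistic: Multiscale clustering statistical significance," arXiv:2603.03235.

Pollard, D. (1981), "Strong consistency of k-means clustering," *Annals of Statistics*, 9, 135–140.

Pollard, D. (1982), "A central limit theorem for k-means clustering," *Annals of Probability*, 10, 919–926.

Teng, J.-C., Fan, S.-H., Chiang, C.-T., Huang, M.-Y. and Lim, A. (2026), "Unsupervised learning under a general semiparametric clusterwise elliptical distribution: Efficient estimation, optimal clustering, and consistent cluster selection," arXiv:2604.07917.

Tibshirani, R., Walther, G. and Hastie, T. (2001), "Estimating the number of clusters in a data set via the gap statistic," *Journal of the Royal Statistical Society, Series B*, 63, 411–423.

Toulis, P. (2019), "Asymptotic validity and finite-sample properties of approximate randomization tests," arXiv:1908.04218.

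van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Vogt, M. and Schmid, M. (2017), "Clustering with statistical error control," arXiv:1702.02643.
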